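\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\DeclareMathOperator{\sign}{sgn}
\newcommand{\x}[1]{x^{(#1)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Reweighted $\ell_1$ Algorithm Can Be Superpolynomially Slow\\ on Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iteratively reweighted $\ell_1$ algorithm is the usual way to minimize the log-sum penalty in compressive sensing. In experiments with Gaussian matrices, the signals that it recovers are typically recovered within a few iterations. We prove that no polynomial bound holds for all signals. Let $A$ be an $m\times n$ Gaussian matrix with $2m\le n=O(m)$, and let $s_*$ be the largest sparsity at which $\ell_1$ minimization recovers every signal. Up to sparsity $s_*$, one iteration suffices. We show that for every $\gamma_0>0$, with probability tending to one, there is a signal of sparsity at most $s_*+\gamma_0m$ on which the algorithm keeps a constant relative error for $2^{\lfloor m^{1/9}\rfloor}$ iterations and then recovers the signal exactly. The algorithm is run with its standard initialization and any fixed smoothing parameter. The proof shows that the null space of a typical Gaussian matrix contains an exponentially accurate copy of a worst-case linear program.
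\end{abstract}

\section{Introduction}
For $\epsilon>0$, the log-sum penalty of $x\in\R^n$ is $f(x)=\sum_{i}\log(1+|x_i|/\epsilon)$. To recover a sparse signal $x^\star$ from $b=Ax^\star$, where $A\in\R^{m\times n}$, one considers
\begin{equation}\label{eq:P}\tag{P}
\min\{f(x): Ax=b\}.
\end{equation}
Linearizing $f$ at each step gives the reweighted $\ell_1$ algorithm \cite{CWB,FHB},
\begin{equation}\label{eq:iter}
\x{0}=0,\qquad \x{k+1}\in\argmin\Big\{\sum_{i=1}^n\frac{|x_i|}{\epsilon+|\x{k}_i|}: Ax=b\Big\}.
\end{equation}
Its first iterate is an ordinary $\ell_1$ minimizer. Cand\`es, Wakin and Boyd \cite{CWB} observed on Gaussian matrices that later iterates recover many signals that the first one misses, and that most of the gain comes from the first few steps. This raises the question of whether a successful run on such a matrix must be short.

The existing guarantees do not answer it. They concern error bounds under restricted isometry conditions that already make $\ell_1$ minimization exact \cite{Needell}, a two-step variant on random signals \cite{KXAH}, or local rates for penalized versions \cite{WZW}. For the related reweighted least squares method, there are constructed matrices on which it fails or is slow \cite{ABH}, and there is a global linear rate under the null space property \cite{KMS}. Prater-Bennette, Shen and Tripp \cite{PST} completely describe the reweighted iteration for the proximity operator of $f$. There it reduces to the scalar recursion $x\mapsto(z-\lambda/(\epsilon+x))_+$. Their formula for consecutive differences exposes a bottleneck. If $\sqrt\lambda>\epsilon$ and $z$ is slightly below $2\sqrt\lambda-\epsilon$, an iterate coming from above creeps past $\sqrt\lambda-\epsilon$ before it drops to the correct answer.

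This paper finds such a bottleneck in \eqref{eq:iter} when $A$ is Gaussian. Let $s_*(A)$ be the largest $s$ such that every $s$-sparse vector is the unique $\ell_1$ minimizer for its measurements. This number is of order $m$ when $n=O(m)$ \cite{Donoho}. Signals of sparsity at most $s_*(A)$ need one iteration. Theorem~\ref{thm:main} shows that, with an arbitrarily small fraction of $m$ additional nonzero entries, some signals need $2^{\lfloor m^{1/9}\rfloor}$ iterations. During these iterations the relative error stays above a constant. Two steps later the signal is recovered exactly.

The steps of \eqref{eq:iter} are linear programs, so a bottleneck calls for a polygon with very many vertices. Such polygons are known for specially designed matrices, as in the lower bounds for the simplex method \cite{KM} and the Lasso path \cite{MY}. In those problems, randomizing the matrix while keeping the other data fixed restores a polynomial bound \cite{ST,LS}. We have no freedom to design the matrix. We choose only the signal, after $A$ is drawn, as in the uniform guarantees of compressive sensing. The idea is that the polytope spanned by the columns of $\pm A$ has exponentially many well-separated faces, and near one of them the null space of $A$ happens to contain the required polygon. This use of the second moment method is in the spirit of Lueker's theorem on random subset sums \cite{Lueker}. The polygon itself comes from Yarotsky's expansion of $t^2$ \cite{Yarotsky}; see also \cite{BN}. We know of no earlier superpolynomial lower bound for \eqref{eq:iter} on Gaussian matrices.

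Section~\ref{sec:vertices} constructs the family of faces, working with the dual polytope. Section~\ref{sec:polygon} locates the polygon. Section~\ref{sec:stall} defines the signal, follows the iterates, and proves the main theorem. Section~\ref{sec:conclusions} concludes.

\section{Vertices of a Gaussian Polytope}\label{sec:vertices}
Subsection~\ref{sub:basic} collects the properties of Gaussian matrices that we need. Subsection~\ref{sub:many} uses them to produce exponentially many candidate locations for the bottleneck.

\subsection{Basic Properties}\label{sub:basic}
Throughout, $A$ has independent $N(0,1)$ entries, $2m\le n\le C_0m$, and $m$ is large. The positive constants $c,C$ depend only on $C_0$ and on any subscripts shown, and they may change from line to line. ``With high probability'' means with probability tending to one as $m\to\infty$. An unmarked norm is the Euclidean or operator norm. Put
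$$
N=\lfloor m^{1/9}\rfloor,\qquad h=2^{-N},\qquad \delta=h^5 .
$$
The notation $O^*(\cdot)$ hides a factor polynomial in $m$. Note that $O^*(h)$ tends to zero.

Let $\Gamma$ consist of the last $2N$ rows of $A$, and let $B$ consist of the other $m'=m-2N$ rows. Denote the columns of $B$ by $a_1,\dots,a_n$, and define
$$
\mathcal D=\{\nu\in\R^{m'}: |\ip{a_l}{\nu}|\le1\text{ for all }l\}.
$$
A vertex $\nu$ of $\mathcal D$ has an active set $S=\{i:|\ip{a_i}{\nu}|=1\}$ and signs $\sigma_i=\ip{a_i}{\nu}$ for $i\in S$. A \emph{dual vector} is an element of the range of $B^\top$. Dual vectors are orthogonal to $\ker B\supseteq\ker A$.

We use the null space characterization of $s_*$ \cite[Chapter 4]{FR}: $s_*(A)$ is the largest $s$ such that
\begin{equation}\label{eq:nsp}
\|u_I\|_1<\|u_{I^c}\|_1\quad\text{for all } u\in\ker A\setminus\{0\}\text{ and }|I|\le s .
\end{equation}
In particular $s_*(B)\le s_*(A)\le m/2$.

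\begin{lemma}\label{lem:gauss}
Fix $\gamma\in(0,1)$. There are $c_\gamma,\kappa_\gamma>0$ such that the following hold with high probability.
\begin{enumerate}[(i)]
\item All $m'$ singular values of $B$ lie in $[c\sqrt m,C\sqrt m]$.
\item $\|Bu\|\ge c_\gamma\sqrt m\,\|u\|$ whenever $u$ has at most $(1-\gamma)m$ nonzero entries.
\item At every vertex $\nu$ of $\mathcal D$, $|S|=m'$ and at most $(1+\gamma)m$ indices satisfy $|\ip{a_l}{\nu}|>1-\kappa_\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) is the standard bound on Gaussian singular values \cite[Chapter 9]{FR}. For (ii), take a $t$-net of the unit sphere on each support. The probability that (i) holds and (ii) fails with $c_\gamma=t$ is at most $2^n(3/t)^{(1-\gamma)m}(Ct)^{m'}$, which tends to zero if $t$ is small.

Almost surely $|S|=m'$ at every vertex. For a fixed pair $(S,\sigma)$, the point $\nu=B_S^{-\top}\sigma$ is independent of the other columns, and (i) implies $\|\nu\|\ge c$. Given such a $\nu$, each other column satisfies $1-\kappa<|\ip{a_l}{\nu}|\le1$ with probability at most $C\kappa$. A union bound gives the failure probability $3^n2^n(C\kappa)^{\gamma m}$, which tends to zero if $\kappa$ is small.
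\end{proof}

Only finitely many values of $\gamma$ will be used, and we assume from now on that these conclusions hold for them. The next lemma is a standard consequence. Its second part is a form of the dual certificate construction of Cand\`es and Tao \cite{CT}.

\begin{lemma}\label{lem:spread}
Let $|I|\le(1-\gamma)m$.
\begin{enumerate}[(i)]
\item Every $u\in\ker B$ satisfies $\|u\|\le C_\gamma\|u_{I^c}\|_1/\sqrt m$.
\item For every $e\in\R^n$ there is a dual vector $p$ with $p_I=e_I$ and $\|p-e\|_\infty\le C_\gamma\|e\|/\sqrt m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Form $I'$ by adding to $I$ the indices of the $\lfloor\gamma m/2\rfloor$ largest entries of $|u_{I^c}|$. Then $\|u_{I'^c}\|\le C_\gamma\|u_{I^c}\|_1/\sqrt m$. Since $Bu_{I'}=-Bu_{I'^c}$, Lemma~\ref{lem:gauss} gives $\|u_{I'}\|\le C_\gamma\|u_{I'^c}\|$.

(ii) By (i), $|\ip{e}{u}|\le C_\gamma m^{-1/2}\|e\|\,\|u_{I^c}\|_1$ on $\ker B$. The Hahn--Banach theorem gives $e'$ supported on $I^c$ with $\|e'\|_\infty\le C_\gamma\|e\|/\sqrt m$ and $e-e'\perp\ker B$. Take $p=e-e'$.
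\end{proof}

At a vertex, many inactive constraints are almost active. We now show that releasing a small fraction of the active constraints creates a constant margin in all the inactive ones.

\begin{lemma}\label{lem:margin}
For $\gamma\in(0,1/4)$ there is $c_1=c_1(\gamma)\in(0,1/8)$ with the following property. For every vertex $\nu$ there are a set $J\subset S$ with $\gamma m/2\le|J|\le2\gamma m$ and a dual vector $p^0$ such that
$$
\sigma_ip^0_i=1\ \text{ on } S\setminus J,\qquad \tfrac34\le\sigma_ip^0_i\le1-2c_1\ \text{ on }J,\qquad |p^0_l|\le1-2c_1\ \text{ off }S .
$$
\end{lemma}
\begin{proof}
By changing the signs of columns, assume $\sigma_i=1$ on $S$. Let $q=B^\top\nu$. For a small $\beta>0$, put $\kappa=\kappa_\beta$ and $S^+=\{l:|q_l|>1-\kappa\}$. By Lemma~\ref{lem:gauss}, $|S^+|\le(1+\beta)m$, and $B_{S^+}$ has at least $\lfloor(1-\beta)m\rfloor$ singular values of size at least $c_\beta\sqrt m$. Let $\Pi$ be the orthogonal projection of $\R^{S^+}$ onto the corresponding right singular vectors. Its kernel has dimension at most $3\beta m$.

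Put each $i\in S$ in $J$ independently with probability $\gamma$, and let $\chi=\mathbf 1_J-\gamma\mathbf 1_S\in\R^{S^+}$. Let $\Delta$ be the least-norm solution of $B_{S^+}^\top\Delta=\Pi\chi$, and let $r=B^\top\Delta$. The entries of $\chi$ are independent, centered and bounded by one. Hence $\mathbb E\|r_{S^+}-\chi\|^2\le3\beta m$. Each $r_l$ is a linear form in $\chi$ of norm at most $C_\beta$, so $\mathbb E\sum_lr_l^4\le C_\beta m$. Fix a set $J$ of the required size for which both quantities are at most four times these bounds.

For $0<\alpha\le\kappa/2$, consider the dual vector $p'=(1-\alpha\gamma)q-\alpha r$. Define $p''$ to be $(1-\alpha\gamma)q-\alpha\chi$ on $S^+$, and to be $p'$ truncated to $[-1+\alpha\gamma,1-\alpha\gamma]$ elsewhere. Then $p''=1$ on $S\setminus J$, $p''=1-\alpha$ on $J$, and $|p''|\le1-\alpha\gamma$ off $S$. Off $S^+$ we have
$$
|p'_l|\le1-\kappa+\alpha|r_l|\le1-\frac\kappa2+\frac{\alpha^2r_l^2}{2\kappa}.
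$$
It follows that $\|p''-p'\|\le\alpha(C\sqrt\beta+C_\beta\alpha)\sqrt m$. Apply Lemma~\ref{lem:spread}(ii) to $e=p''-p'$ and $I=S\setminus J$, and add the result to $p'$. This gives a dual vector $p^0$ that equals $p''$ on $I$ and is within $C_\gamma\alpha(C\sqrt\beta+C_\beta\alpha)$ of it elsewhere. Choosing first $\beta$ and then $\alpha$ small makes this at most $\alpha\gamma/2$. The lemma follows with $c_1=\alpha\gamma/4$.
\end{proof}

\subsection{Exponentially Many Regular Vertices}\label{sub:many}
We call a vertex $\nu$ \emph{$\gamma$-regular} if it has the following two properties.
\begin{enumerate}[(a)]
\item $\|B_S^{-1}\|\le m^{15}$, and $|\ip{a_l}{\nu}|\le1-m^{-6}$ for $l\notin S$.
\item There are $j\notin S$ and $d\in\ker B$, supported on $S\cup\{j\}$ and with $|d_j|=1$, such that $\sigma_id_i\le-1/m$ for all but at most $s_*(B)+5\gamma m$ indices $i\in S$.
\end{enumerate}
Property (b) says that moving along $d$ shrinks most entries of a vector with signs $\sigma$. This will be the direction from the $\ell_1$ minimizer to the sparse signal.

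\begin{proposition}\label{prop:many}
Fix a sufficiently small $\gamma>0$. With high probability there are at least $e^{c_\gamma m}$ $\gamma$-regular vertices whose active sets satisfy $|S\setminus S'|\ge\gamma m/6$ pairwise.
\end{proposition}
\begin{proof}
We obtain the vertices from slightly randomized linear programs. Related margin estimates appear in \cite{STterm}, and the area argument below is a planar case of an argument for monotone maps in \cite{AA}.

Let $\bar B$ be a Gaussian matrix with columns $\bar a_l$, and let $\ell_1,\dots,\ell_n$ be independent and uniform on $[1,1+m^{-2}]$. The law of the matrix with columns $\bar a_l/\ell_l$ has relative entropy $O(mn\cdot m^{-4})=o(1)$ with respect to the Gaussian law. By Pinsker's inequality it is enough to prove the proposition when $B$ is this matrix. Fix $\bar B$ in general position and satisfying Lemma~\ref{lem:gauss}(i) and (ii). Then $B$ satisfies them too, and $\mathcal D=\{\nu:|\ip{\bar a_l}{\nu}|\le\ell_l\}$ lies in a ball of radius $C$.

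\emph{Step 1: an infeasible sign pattern.} By \eqref{eq:nsp}, some nonzero $u\in\ker\bar B$ has at least half of its $\ell_1$ norm on its $s_*(\bar B)+1$ largest entries. Let $J_0$ index these entries and the next $\lceil\gamma m\rceil$ largest. Then $\|u_{J_0}\|_1\ge(1+c\gamma)\|u_{J_0^c}\|_1$. Hence the vector $(\ell_lu_l)\in\ker B$ has more than half of its $\ell_1$ norm on $J_0$. Pairing it with $B^\top\nu$ shows that no $\nu\in\mathcal D$ satisfies $\ip{a_i}{\nu}=\sigma_i:=\sign u_i$ for all $i\in J_0$. The same argument with $B$ and $\bar B$ exchanged gives $s_*(\bar B)\le s_*(B)+\lceil\gamma m\rceil$. Thus $|J_0|\le s_*(B)+2\gamma m+3\le0.6m$.

Let $J_1$ be any set of $\lfloor\gamma m\rfloor$ indices outside $J_0$, and put $\sigma_i=1$ on $J_1$. List the elements of $J_1$ and then those of $J_0$. Let $F_k$ be the face of $\mathcal D$ on which $\ip{a_i}{\nu}=\sigma_i$ for the first $k$ listed indices. For small $\gamma$, Lemma~\ref{lem:spread}(ii) with $I=J_1$ and $e=\mathbf 1_{J_1}$ shows that $F_{|J_1|}$ is nonempty. The last face in the list is empty.

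\emph{Step 2: conditioning.} Fix $J_1$ and $k$, and let $j$ be the $(k+1)$st listed index. Put $g=\sigma_j\bar a_j+\xi$, where $\xi$ is an auxiliary random vector, uniform on $[0,m^{-16}]^{m'}$. When $F_k$ is nonempty, the maximum of $\ip{g}{\cdot}$ over $F_k$ is almost surely attained at a unique vertex $\nu$, with $|S|=m'$. Its multipliers are $\mu_i=\sigma_i(\bar B_S^{-1}g)_i$ on $S$ and zero elsewhere, where $\sigma_i$ now denotes the sign at this vertex. They are nonnegative outside the first $k$ listed indices. We claim that, with probability $1-O(m^{-2})$ over $(\ell,\xi)$, either $F_k$ is empty or
\begin{equation}\label{eq:cond}
\ell_l-|\ip{\bar a_l}{\nu}|\ge m^{-5}\quad(l\notin S)\qquad\text{and}\qquad\|\bar B_S^{-1}\|\le m^{14}.
\end{equation}

If $l\notin S$, then $\nu$ is also the unique optimum of the program without constraint $l$. That program does not involve $\ell_l$. So the first inequality fails for a given $l$ with probability at most $m^{-3}$.

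The optimal value is bounded by $C\sqrt m$. As a function of $\ell_i$ it is concave on its interval of feasibility, with derivative $\mu_i$. Therefore $\int|\mu_i|\,d\ell_i\le C\sqrt m$, and $\mathbb P(|\mu_i|>m^6)\le Cm^{-7/2}$.

For two feasible instances $(g,\ell)$ and $(g',\ell')$, duality gives $\ip{g}{\nu'-\nu}\le\ip{\mu}{\ell'-\ell}$. Adding the symmetric inequality yields
$$
\ip{\nu-\nu'}{g-g'}-\ip{\mu-\mu'}{\ell-\ell'}\ge0 .
$$
Freeze all variables except one coordinate $g_a$ and one bound $\ell_i$. By this inequality, the planar map $(g_a,\ell_i)\mapsto(g_a+\lambda\nu_a,\ \ell_i-\lambda\mu_i)$ is injective for every $\lambda>0$. It is piecewise affine with Jacobian determinant $1+\lambda^2\alpha^2$, where $\alpha=(\bar B_S^{-1})_{ia}$ if $i\in S$ and $\alpha=0$ otherwise. It sends the set $\{|\mu_i|\le m^6\}$ into a rectangle of area at most $C\lambda^2m^6$ when $\lambda\ge1$. Hence the integral of $\alpha^2$ over that set is at most $Cm^6$. The density of $(g_a,\ell_i)$ is $m^{18}$, so summing over $i$ and $a$ gives
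$$
\mathbb E\big[\|\bar B_S^{-1}\|_F^2\,;\ F_k\ne\emptyset,\ \|\mu\|_\infty\le m^6\big]\le Cm^{26}.
$$
Markov's inequality completes the proof of the claim.

\emph{Step 3: regularity.} Call $J_1$ good if the event of Step 2 holds for every $k$. Each $J_1$ is good with probability $1-O(1/m)$, so with high probability at least half of the sets $J_1$ are good. For a good $J_1$, take $k\ge|J_1|$ with $F_k\ne\emptyset=F_{k+1}$. The resulting vertex satisfies (a), and $S\supseteq J_1$.

By \eqref{eq:cond}, $\|\bar B_S^{-1}\xi\|\le m^{-3/2}$. If $j$ were active, its sign at the vertex would be opposite to its listed sign, because $F_{k+1}$ is empty. Then $\mu_j\le-1+m^{-3/2}$, which is impossible. So $j\notin S$. Define $d$ by $d_j=\sigma_j$ and $d_S=-\sigma_jB_S^{-1}a_j$. Outside the first $k$ listed indices, $\mu_i\ge0$ gives $\sigma_id_i\le2m^{-3/2}$. At such an index, failure of the inequality in (b) forces $|d_i|\le1/m$. Fewer than $\gamma m$ indices of $S$ have $|d_i|\le 1/m$, since otherwise Lemma~\ref{lem:spread}(i) would give $1\le\|d\|\le C_\gamma/\sqrt m$. This proves (b).

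\emph{Step 4: separation.} At least $1.4m$ indices lie outside $J_0$. For a fixed set $S'$ of size $m'$, the hypergeometric tail bound shows that a fraction at most $e^{-c_\gamma m}$ of the sets $J_1$ satisfy $|J_1\setminus S'|<\gamma m/6$. We may therefore choose good sets greedily, each one far from all earlier active sets, at least $\frac12e^{c_\gamma m}$ times.
\end{proof}

\section{A Long Polygon in the Null Space}\label{sec:polygon}
We now use the remaining rows $\Gamma$. For $(t,u)=(t,u_1,\dots,u_N)$, write $u_0=t$. Put $\Lambda(x)=\min\{2x,2-2x\}$ and
$$
\mathcal P=\{(t,u):0\le u_i\le\Lambda(u_{i-1}),\ 1\le i\le N\},\qquad \phi(t,u)=t-\sum_{i=1}^N4^{-i}u_i .
$$
The polytope $\mathcal P$ has $3N$ inequalities, and they imply $0\le t\le1$. The following form of Yarotsky's expansion \cite{Yarotsky} shows that it projects onto a polygon with $2^N+1$ vertices.

\begin{lemma}\label{lem:polygon}
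For $t\in[0,1]$, $\min\{\phi(t,u):(t,u)\in\mathcal P\}=\psi(t)$, where $\psi$ is the piecewise linear interpolant of $t^2$ at the multiples of $h$.
\end{lemma}
\begin{proof}
Let $g_N=\sum_{i=1}^N4^{-i}\Lambda^i$, where $\Lambda^i$ is the $i$th iterate. Iterating the identity $4t(1-t)=\Lambda(t)+\Lambda(t)(1-\Lambda(t))$ gives $t(1-t)=g_N+4^{-N}\Lambda^N(1-\Lambda^N)$. So $g_N$ is the piecewise linear interpolant of $t(1-t)$ at the multiples of $2^{-N}$, and its slopes are at least $-1$. By induction on $N$, the maximum of $\sum4^{-i}u_i$ for given $t$ is the maximum of $(u_1+g_{N-1}(u_1))/4$ over $0\le u_1\le\Lambda(t)$. This function of $u_1$ is nondecreasing, so the maximum is $g_N(t)$.
\end{proof}

The next lemma says that a few Gaussian rows take prescribed values, with exponential accuracy, on at least one member of any large separated family of subspaces.

\begin{lemma}\label{lem:cover}
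Fix $\kappa\in(0,1)$ and put $D=3N+2$. Let $Q_i\in\R^{n\times D}$ be a family of at least $e^{\kappa m}$ deterministic matrices with orthonormal columns. Suppose that unit vectors in the ranges of distinct $Q_i$ are at distance at least $\kappa$. Let $G_i\in\R^{2N\times D}$ satisfy $\|G_i\|\le1$. Then, with high probability, $\|\Gamma Q_i-G_i\|_F\le\delta^3$ for some $i$.
\end{lemma}
\begin{proof}
Put $\zeta=(D\log m)^{-2}$ and $M_0=\lceil\exp(N^3\log m)\rceil$. For a subspace $E$ with orthogonal projection $P_E$, write $Q_i'=(I-P_E)Q_i$. We first find $E$ and $M_0$ members of the family such that
\begin{equation}\label{eq:sun}
\sigma_{\min}(Q_i')\ge\kappa/4\qquad\text{and}\qquad\|Q_i'^\top Q_l'\|\le\zeta\quad(i\ne l).
\end{equation}

Start with $E=\{0\}$ and repeat the following round. Discard the members that violate the first inequality. The range of each contains a unit vector within $\kappa/4$ of the unit ball of $E$. By separation and a volume bound, there are at most $(5/\kappa)^{\dim E}$ of them. Among the others, take a maximal subfamily satisfying the second inequality, and stop if it has at least $M_0$ members. Otherwise, every remaining member violates that inequality with some member of the subfamily. Choose the $l$ in the subfamily with the most violators, keep only those violators, and add the range of $Q_l'$ to $E$.

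In a round, $\|Q_i'\|_F^2$ decreases by at least $\zeta^2$ for every member that is kept. So the family can survive at most $D/\zeta^2$ rounds, and $\dim E\le D^2/\zeta^2=o(m)$. As long as the family has at least $e^{\kappa m/2}$ members, a round divides its size by at most $2M_0$. Since
$$
(D/\zeta^2+1)\log(2M_0)=O(N^8\log^5m)=o(m),
$$
the family is never exhausted. The procedure therefore stops with \eqref{eq:sun}.

We have $\mathbb E\|\Gamma P_EQ_i\|_F^2\le D^2$. With high probability, at least half of the $M_0$ members satisfy $\|\Gamma P_EQ_i\|_F^2\le D^2\log m$. Condition on $\Gamma P_E$ and keep those members. The matrices $Y_i=\Gamma Q_i'(Q_i'^\top Q_i')^{-1/2}$ are standard Gaussian and independent of $\Gamma P_E$. Let $\mathcal E_i$ be the event $\|\Gamma Q_i-G_i\|_F\le\delta^3$. It asks that $Y_i$ lie in a set that contains a ball of radius $\delta^3$ and on which $\|Y_i\|_F^2\le C_\kappa D^2\log m$. Hence $\mathbb P(\mathcal E_i)\ge\exp(-C_\kappa N^3)$.

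For $i\ne l$, corresponding rows of $Y_i$ and $Y_l$ have a cross-covariance of norm at most $\zeta'=16\zeta/\kappa^2$, and other pairs of rows are independent. The joint density divided by the product of the marginal densities is therefore at most
$$
\exp\big(D^2\zeta'^2+\zeta'(\|Y_i\|_F^2+\|Y_l\|_F^2)\big).
$$
On $\mathcal E_i\cap\mathcal E_l$ this is $1+o(1)$. Thus the number of events $\mathcal E_i$ that occur has a mean tending to infinity and a variance that is $o(1)$ times the squared mean. Chebyshev's inequality finishes the proof.
\end{proof}

Changing the sign of a column of $A$ only changes the sign of the corresponding entry of the signal and of the iterates. We use this to simplify the next statement.

\begin{proposition}\label{prop:plant}
Fix a sufficiently small $\gamma>0$. With high probability there are a $\gamma$-regular vertex and a set $T\ni j$ of $3N+2$ indices outside $S$ with the following property, after the column signs are changed so that $\sigma_i=1$ on $S$ and $d_j=1$. The vectors of $\ker A$ supported on $S\cup T$ form the range of a linear map $z(y)$, $y=(\theta,t,u)\in\R^{N+2}$. The entries of $z(y)$ on $T$ are
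\begin{gather}
z_j=t+\theta,\qquad \delta\theta,\qquad \delta u_i,\label{eq:free}\\
\delta\big(2u_{i-1}-u_i+\delta\theta+e_i(y)\big),\qquad \delta\big(-2u_{i-1}-u_i+\delta\theta+e_i'(y)\big),\label{eq:dep}
\end{gather}
for $1\le i\le N$, where $|e_i(y)|,|e_i'(y)|\le\delta\|y\|_\infty$. Moreover,
\begin{equation}\label{eq:z}
z(y)=(t+\theta)d+O^*(\delta)\|y\|_\infty .
\end{equation}
\end{proposition}
\begin{proof}
Condition on $B$. For each vertex in Proposition~\ref{prop:many}, choose any such $T$, and let $\mathcal K$ be the space of vectors in $\ker B$ supported on $S\cup T$. Restriction to $T$ is an isomorphism of $\mathcal K$ onto $\R^T$, and (a) gives $\|z\|=O^*(\|z_T\|)$ on $\mathcal K$. Let $V\subset\mathcal K$ be the subspace described by \eqref{eq:free} and \eqref{eq:dep} with $e_i=e_i'=0$, using the sign convention of that vertex. It has codimension $2N$. Let $Q$ be an orthonormal basis of $\mathcal K$, and let $G$ have orthonormal rows and kernel $Q^\top V$.

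Take unit vectors $z\in\mathcal K$ and $z'\in\mathcal K'$ for two distinct vertices. The set $I=(S\cup T)\cap(S'\cup T')$ has at most $(1-\gamma/7)m$ elements. Lemma~\ref{lem:spread}(i) gives $1\le C_\gamma\|z_{I^c}\|\le C_\gamma\|z-z'\|$. So Lemma~\ref{lem:cover} applies, and some vertex has $\|\Gamma Q-G\|\le\delta^3$.

For this vertex, $\Gamma Q$ has rank $2N$, so $\mathcal K\cap\ker\Gamma$ has dimension $N+2$. Every $z$ in this space lies within $\delta^3\|z\|=O^*(\delta^3)\|z_T\|$ of $V$. On $V$, the entries \eqref{eq:dep} are linear functions of the entries \eqref{eq:free} with bounded coefficients. Hence the entries \eqref{eq:free} are coordinates on $\mathcal K\cap\ker\Gamma$, and \eqref{eq:dep} holds with $|e_i(y)|,|e_i'(y)|=O^*(\delta^2)\|y\|_\infty$. Finally, $z(y)-(t+\theta)d$ belongs to $\mathcal K$ and its entries on $T$ are $O(\delta)\|y\|_\infty$. This gives \eqref{eq:z}.
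\end{proof}

Let $z^0$ be supported on the entries \eqref{eq:dep}, with the value $\delta^2$ on those of the first kind and $\delta(2+\delta)$ on those of the second kind. Define
$$
\mathcal Q=\{y:(z^0+z(y))_T\ge0\}.
$$
This polyhedron is close to $[0,\infty)\times\mathcal P$.

\begin{lemma}\label{lem:Q}
The set $\mathcal Q$ contains $\{0\}\times\mathcal P$ and the ray $\{(\theta,0,0):\theta\ge0\}$. If $(\theta,t,u)\in\mathcal Q$, then $\theta\ge0$, $t+\theta\ge0$, and $(t,u)$ is within $6h^4(1+\theta)$ of $\mathcal P$ in the maximum norm.
\end{lemma}
\begin{proof}
The two inclusions hold because $|e_i|,|e_i'|\le\delta(1+\theta)$ on those sets. For $y\in\mathcal Q$, the signs of $\theta$ and $t+\theta$ come from \eqref{eq:free}, and
$$
0\le u_i\le\Lambda(u_{i-1})+\Delta,\qquad\text{where }\Delta=\delta(1+\theta+\|y\|_\infty).
$$
Thus $t\in[-\Delta,1+\Delta]$ and $\|y\|_\infty\le1+\theta+\Delta$, so $\Delta\le3\delta(1+\theta)$. Project $t$ onto $[0,1]$ to get $u_0'$, and put $u_i'=\min\{u_i,\Lambda(u_{i-1}')\}$. The resulting point is in $\mathcal P$. Since $|u_i-u_i'|\le2|u_{i-1}-u_{i-1}'|+\Delta$, it is within $2^{N+1}\Delta$ of $(t,u)$.
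\end{proof}

\section{The Reweighted $\ell_1$ Algorithm May Stall}\label{sec:stall}
We now fix a matrix for which the conclusions above hold; the rest of the argument is deterministic. Multiplying $x^\star$ and $\epsilon$ by the same positive number rescales the iterates, so we take $\epsilon=1$. Fix an integer $1\le K\le2^N$.

We will construct a point $\hat x$ supported on $S$ and a sparse signal $x^\star$ close to $\hat x-v$, where $v$ is nearly a negative multiple of $d$. The first iterate will be next to $\hat x$. Lemma~\ref{lem:crawl} shows that the iterates then move along a very small copy of the polygon, one vertex at a time. Lemma~\ref{lem:jump} shows that they jump to a neighborhood of $x^\star$ after $K$ steps, and Lemma~\ref{lem:trap} shows that they then land on $x^\star$ and stay there.

\subsection{Construction of the Signal}
Choose constants in the following order. First take a small $\omega>0$, depending only on $C_0$, and put $R=\lceil\omega^{-2}\rceil$. Then take $\gamma_1>\dots>\gamma_{R+1}>0$, where $\gamma_1$ is sufficiently small and each later term is sufficiently small in terms of the one before it. Apply Proposition~\ref{prop:plant} with $\gamma_{R+1}$, and put
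$$
\bar v=-\sqrt m\,\frac{z(1,0,0)}{\|z(1,0,0)\|}.
$$
The intervals $(\gamma_l^{-1/4},\gamma_{l+1}^{-1/4}]$ are disjoint. So for some $l\le R$, the numbers $\gamma=\gamma_l$ and $M=\gamma_{l+1}^{-1/4}$ satisfy
\begin{equation}\label{eq:band}
\sum_{i:\ \gamma^{-1/4}<|\bar v_i|\le M}\bar v_i^2\le\omega^2m .
\end{equation}
Here $M$ is as large as we wish in terms of $\gamma$. Take $J$, $p^0$ and $c_1$ from Lemma~\ref{lem:margin} for this $\gamma$. Choose a constant $\eta>0$ small in terms of $\gamma$ and $M$, with $\eta M\le c_1/2$ and $\eta\le c_1\gamma/2$. Write
$$
v=\eta\bar v=-\theta_*z(1,0,0),\qquad 0<\theta_*\le\eta\sqrt m .
$$
Divide the indices as follows:
$$
G=\{i\in S:|\bar v_i|>M\},\quad L=\{i\in S\setminus(J\cup G):v_i>0\},\quad H=S\setminus L,\quad U=(S\cup T)^c .
$$
The signal will vanish on $L\cup U$. We have $|G|\le m/M^2\le\gamma m/8$. By (b) and \eqref{eq:z}, $v_i\ge\theta_*/(2m)$ for all but $s_*(B)+5\gamma m$ indices of $S$. In particular this holds for some $i\in L$, and
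\begin{equation}\label{eq:size}
|H\cup T|\le s_*(B)+8\gamma m .
\end{equation}

Set $\hat x_i=0$ off $S$, and
$$
\hat x_i=v_i\ \text{ on }L,\qquad \hat x_i=\omega^{-1}+|v_i|\ \text{ on }G,\qquad \hat x_i=\eta\ \text{ on }H\setminus(J\cup G).
$$
The entries on $J\setminus G$ remain to be chosen. The set $I=(S\setminus J)\cup G\cup T$ has at most $(1-\gamma/4)m$ elements. On it, the weights $1/(1+\hat x_i)$ differ from $p^0$ by a vector of norm at most $(2\eta+1/M+o(1))\sqrt m$. By Lemma~\ref{lem:spread}(ii) and the choice of $M$ and $\eta$, there is a dual vector $p^1$ with
$$
p^1_i=\frac1{1+\hat x_i}\ \text{ on }I,\qquad \tfrac12<p^1_i<1-c_1\ \text{ on }J\setminus G,\qquad |p^1_l|<1-c_1\ \text{ on }U .
$$
Let $W=\mathrm{diag}((p^1_i)^2)$ and $a=\ip{Wd}{d}\ge1$. The number $a$ measures the concavity of the log-sum penalty along $d$. We balance this concavity against the convexity of the polygon. Since the entries \eqref{eq:free} determine $y$, there is a vector $g$ supported on $T$ with
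\begin{equation}\label{eq:tilt}
\ip{g}{z(y)}=\frac a2\Big[\phi(t,u)+(2K-1)h\,\theta-2h(t+\theta)\Big].
\end{equation}
By Lemma~\ref{lem:spread}(ii), some dual vector $p^2$ agrees with $g$ on $I$.

The last parameter is a scale $\rho>0$, which is chosen sufficiently small after everything else, including $A$. Constants in terms written $O(\rho)$ may depend on all earlier choices. Put $p=p^1-\rho p^2$, and complete the definition of $\hat x$ by setting $\hat x_i=1/p_i-1\in(c_1,1)$ on $J\setminus G$. Then
\begin{equation}\label{eq:p}
p_i=\frac1{1+\hat x_i}\ \text{ on }S,\qquad p_l=1-\rho g_l\ \text{ on }T,\qquad |p_l|<1-c_1\ \text{ on }U .
\end{equation}
The entries of $\hat x$ on $S$ are positive and stay bounded away from zero as $\rho\to0$. The signal and its measurements are
\begin{equation}\label{eq:signal}
x^\star=\hat x+\rho z^0-v,\qquad b=Ax^\star=A(\hat x+\rho z^0).
\end{equation}
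By construction, $x^\star$ vanishes on $L\cup U$ and is positive on $H$. It is nonnegative on $T$ by Lemma~\ref{lem:Q}. Its entries on $J\setminus G$ are at least $c_1/2$, so
\begin{equation}\label{eq:norm}
c\,c_1\sqrt{\gamma m}\le\|x^\star\|\le C\omega^{-1}\sqrt m .
\end{equation}

\subsection{Behavior of the Iterates}
Say that $x$ is \emph{at position $k$} if
$$
x=\hat x+\rho(\tau d+e),\qquad\text{where }\tau\ge0,\quad|\tau-(k-1)h|\le h/8,\quad\|e\|_1\le h^3 .
$$

\begin{lemma}\label{lem:first}
The iterate $\x{1}$ is at position $1$.
\end{lemma}
\begin{proof}
Let $q=B^\top\nu$. The number $\ip{q}{x}$ is constant on $\{Ax=b\}$. By (a), $\|x\|_1-\ip{q}{x}\ge m^{-6}\|x_{S^c}\|_1$. At the feasible point $\hat x+\rho z^0$, the left side is at most $2\rho\|z^0\|_1$. Hence $\|\x{1}_{S^c}\|_1=\rho\,O^*(\delta)$. Since $B(\x{1}-\hat x-\rho z^0)=0$ and $\|B_S^{-1}\|\le m^{15}$, we obtain $\|\x{1}-\hat x\|_1=\rho\,O^*(\delta)$. Take $\tau=0$.
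\end{proof}

Let $\Phi$ be the set of nonnegative solutions of $Ax=b$ that vanish on $U$. By Proposition~\ref{prop:plant}, its points are
$$
x(y)=\hat x+\rho\,(z^0+z(y)),\qquad\text{with }y\in\mathcal Q\text{ and }x(y)_S\ge0 .
$$
It contains $x^\star=x(\theta_*/\rho,0,0)$. For small $\rho$ it also contains $x(y)$ for every $y\in\{0\}\times\mathcal P$.

\begin{lemma}\label{lem:step}
Let $\x{k}$ be at position $k\le K$, with parameter $\tau$. Then $\x{k+1}=x(y)$, where $y$ minimizes
\begin{equation}\label{eq:red}
\phi(t,u)-2(\tau+h)t+\big[(2K-1)h-2(\tau+h)\big]\theta+E(y)
\end{equation}
subject to $x(y)\in\Phi$. Here $E$ is linear and $|E(y)|=O^*(h^3)\|y\|_\infty$.
\end{lemma}
\begin{proof}
Let $w_i=1/(1+|\x{k}_i|)$. Expanding to first order in $\rho$ and using \eqref{eq:p} gives
\begin{equation}\label{eq:w}
w-p=\rho\,(g-\tau Wd+e')\ \text{ on }S\cup T,\qquad\|e'\|_1\le2h^3 ,
\end{equation}
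and $w=1-O(\rho)$ on $U$. On the feasible set we may subtract the constant $\ip{p}{x}$ from the objective. Writing $x_-=\max\{-x,0\}$, the result is
$$
\sum_{i\in S\cup T}(w_i-p_i)x_i+2\sum_{i\in S\cup T}w_i(x_i)_-+\sum_{l\in U}(w_l|x_l|-p_lx_l).
$$
The last two sums vanish on $\Phi$. They are at least a positive multiple, independent of $\rho$, of the violation $\sum_{S\cup T}(x_i)_-+\|x_U\|_1$. By Hoffman's bound \cite{Hoffman}, the distance from a solution of $Ax=b$ to the nonempty polyhedron $\Phi$ is at most a constant times this violation, and the constant does not depend on $b$. The first sum has gradient $O(\rho)$. So for small $\rho$, every minimizer lies in $\Phi$.

On $\Phi$, the objective is a constant plus $\rho^2\ip{g-\tau Wd+e'}{z(y)}$. Divide by $\rho^2a/2$ and use \eqref{eq:z} and \eqref{eq:tilt} to obtain \eqref{eq:red}.
\end{proof}

\begin{lemma}\label{lem:crawl}
For $1\le k\le K$, the iterate $\x{k}$ is at position $k$.
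\end{lemma}
\begin{proof}
The case $k=1$ is Lemma~\ref{lem:first}. Suppose the claim holds for some $k<K$, so that $|\tau+h-kh|\le h/8$. The slopes of $\psi$ on the two sides of $kh$ are $2kh\pm h$. By convexity,
$$
\psi(t)-2(\tau+h)t\ge m_0+\tfrac34h\,|t-kh|\quad(0\le t\le1),
$$
where $m_0$ is the value of the left side at $kh$. The coefficient of $\theta$ in brackets in \eqref{eq:red} is at least $3h/4$. By Lemmas~\ref{lem:polygon} and~\ref{lem:Q}, the function \eqref{eq:red} is therefore at least
$$
m_0+\tfrac12h\,(|t-kh|+\theta)-O^*(h^3)\qquad\text{on }\mathcal Q .
$$
Some point of $\{0\}\times\mathcal P$ with $t=kh$ has value at most $m_0+O^*(h^3)$. Hence every minimizer satisfies $|t-kh|+\theta=O^*(h^2)\le h/8$. By \eqref{eq:z}, $z^0+z(y)=(t+\theta)d+O^*(\delta)$. So $\x{k+1}$ is at position $k+1$, with parameter $t+\theta$.
\end{proof}

\begin{lemma}\label{lem:jump}
We have $\|\x{K+1}-x^\star\|\le h$.
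\end{lemma}
\begin{proof}
For $k=K$, the coefficient of $\theta$ in brackets in \eqref{eq:red} is $-\mu$ for some $\mu\ge3h/4$. By Lemma~\ref{lem:Q}, the function \eqref{eq:red} equals $-\mu\theta+O(1)+O^*(h^3)\theta$ on $\mathcal Q$. Let $y$ be a minimizer, and put $\alpha=\rho\theta/\theta_*$. Comparison with the feasible point $x^\star$ gives $\alpha\ge1-O^*(h^2)-O(\rho)$. Lemma~\ref{lem:Q} also gives
$$
x(y)=x^\star+(1-\alpha)v+O^*(h^4)\,\alpha\theta_*+O(\rho).
$$
Take $i\in L$ with $v_i\ge\theta_*/(2m)$. Since $x^\star_i=0$ and $x(y)_i\ge0$, we get $\alpha\le1+O^*(h^4)+O(\rho)$. Thus $\|x(y)-x^\star\|=O^*(h^2)+O(\rho)$, which is at most $h$.
\end{proof}

It remains to show that $x^\star$ attracts nearby iterates. Here we use the fact that its sparsity is close to $s_*(B)$. This forces every direction that could compete with $x^\star$ to have nearly the same signs as $v$.

\begin{lemma}\label{lem:trap}
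If $\|\x{k}-x^\star\|\le h$, then $\x{k+1}=x^\star$.
\end{lemma}
\begin{proof}
Let $w^\star_i=1/(1+x^\star_i)$. For $u\in\ker B$ put
$$
\Psi(u)=\sum_{i\in H\cup T}w^\star_iu_i+\sum_{i\in L\cup U}|u_i| .
$$
The weights at $\x{k}$ are within $h$ of $w^\star$ in norm, and $x^\star\ge0$. So moving from $x^\star$ to $x^\star+u$ increases the objective in \eqref{eq:iter} by at least $\Psi(u)-h\|u\|$. By homogeneity, it is enough to bound $\Psi(u)$ below by a positive constant times $m$ when $\|u\|=\sqrt m$.

Note that $\|u_T\|_1=o(m)$. On $H$ we have $w^\star_i-p_i=p_iw^\star_iv_i$. On $L$ we have $1-p_i=p_iv_i$ and $p_i\ge1/2$. Subtracting $\ip{p}{u}=0$ from $\Psi(u)$ gives
\begin{equation}\label{eq:Psi}
\Psi(u)\ge\eta\sum_{i\in H}p_iw^\star_i\bar v_iu_i+\frac\eta2\sum_{i\in L}\bar v_i|u_i|+c_1P(u)-o(m),
\end{equation}
where $P(u)=\sum_{L}(u_i)_-+\|u_U\|_1$. The first term is at least $-\eta m$. If $P(u)\ge\gamma m$, the claim follows from $\eta\le c_1\gamma/2$. Assume from now on that $P(u)<\gamma m$.

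We begin with the sum over $L$. By Lemma~\ref{lem:spread}(i) applied to $\bar v$, there is $c_2>0$, depending only on $C_0$, such that at most $m/8$ indices of $S$ have $|\bar v_i|<c_2$. These indices together with $H\cup T$ number at most $3m/4$. Applying Lemma~\ref{lem:spread}(i) to $u$, we see that the other indices carry $\ell_1$ mass at least $cm$. Less than $\gamma m$ of it lies on $U$. Therefore
\begin{equation}\label{eq:tail}
\sum_{i\in L}\bar v_i|u_i|\ge c_0m ,
\end{equation}
where $c_0>0$ depends only on $C_0$.

We turn to the sum over $H$. From $\ip{B^\top\nu}{u}=0$ we obtain
$$
\sum_{i\in H}u_i+\|u_L\|_1\le2P(u)+o(m).
$$
By \eqref{eq:size}, removing at most $8\gamma m$ indices from $H$ leaves at most $s_*(B)$. The null space property of $B$ and the Cauchy--Schwarz inequality give
$$
\|u_H\|_1\le\|u_L\|_1+P(u)+C\sqrt\gamma\,m .
$$
Adding these inequalities shows that $\sum_H(u_i)_+\le C\sqrt\gamma\,m$. The same bound holds for $\bar v$, since $P(\bar v)=0$.

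Now split $H$ according to the size of $|\bar v_i|$. On $G$ we have $p_i\le\omega$, so these indices contribute at least $-\omega m$ to the first sum in \eqref{eq:Psi}. By \eqref{eq:band}, the indices with $\gamma^{-1/4}<|\bar v_i|\le M$ also contribute at least $-\omega m$. On the rest, $|\bar v_i|\le\gamma^{-1/4}$ and
$$
p_iw_i^\star\bar v_iu_i\ge-|\bar v_i|(u_i)_+-(\bar v_i)_+|u_i| .
$$
There $\sum(\bar v_i)_+^2\le C\gamma^{1/4}m$, so these indices contribute at least $-C\gamma^{1/4}m-C\gamma^{1/8}m$. We choose $\omega=c_0/10$, and $\gamma_1$ so small that this last contribution is at least $-\omega m$. Then \eqref{eq:Psi} and \eqref{eq:tail} give $\Psi(u)\ge\eta c_0m/5-o(m)$.
\end{proof}

We can now state the main result. It holds for any choice of minimizers in \eqref{eq:iter}.

\begin{theorem}\label{thm:main}
For all $C_0\ge2$ and $\gamma_0>0$ there is $c>0$ with the following property. Let $A$ be an $m\times n$ matrix with independent $N(0,1)$ entries, where $2m\le n\le C_0m$. With probability tending to one as $m\to\infty$, the following statements hold for every $\epsilon>0$, for the iteration \eqref{eq:iter} with $b=Ax^\star$.
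\begin{enumerate}[(i)]
\item If $x^\star$ has at most $s_*(A)$ nonzero entries, then $\x{k}=x^\star$ for all $k\ge1$.
\item For every integer $1\le K\le2^{\lfloor m^{1/9}\rfloor}$, there is a signal $x^\star$ with at most $s_*(A)+\gamma_0m$ nonzero entries and $c\,\epsilon\sqrt m\le\|x^\star\|\le\epsilon\sqrt m/c$, such that
$$
\|\x{k}-x^\star\|\ge c\,\|x^\star\|\quad\text{for }k\le K,\qquad\qquad \x{k}=x^\star\quad\text{for }k\ge K+2 .
$$
\end{enumerate}
\end{theorem}
\begin{proof}
Item (i) is classical. The first iterate is $x^\star$ by the definition of $s_*$. The next weights are smaller on the support of $x^\star$ than off it, so \eqref{eq:nsp} shows that $x^\star$ is again the unique minimizer.

For (ii), take $\epsilon=1$ and $\gamma_1\le\gamma_0/8$, and use the signal \eqref{eq:signal}. The required event for $A$ does not depend on $K$. The sparsity bound follows from \eqref{eq:size} and $s_*(B)\le s_*(A)$, and the norm bounds are \eqref{eq:norm}. By Lemma~\ref{lem:crawl}, $\|\x{k}-x^\star\|=\eta\sqrt m+O(\rho)$ for $1\le k\le K$. By Lemmas~\ref{lem:jump} and~\ref{lem:trap}, $\x{k}=x^\star$ for $k\ge K+2$. The constants $\gamma$, $M$, $c_1$ and $\eta$ range over a finite set determined by $C_0$ and $\gamma_0$, so one value of $c$ serves for all of them.
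\end{proof}

The norm bounds in (ii) mean that $\epsilon$ is comparable to the root mean square of the nonzero entries of the signal. The slow run is therefore not caused by a smoothing parameter that degenerates with the dimension. Also, $\rho$ is arbitrarily small, so the iterates $\x{1},\dots,\x{K}$ can be placed in an arbitrarily small ball. For any positive tolerance, a rule that stops when consecutive iterates are that close will return a constant relative error on some signal that the algorithm would have recovered exactly.

\section{Conclusions}\label{sec:conclusions}
For a typical Gaussian matrix, the longest successful run of the reweighted $\ell_1$ algorithm changes abruptly at the threshold of uniform $\ell_1$ recovery. It has length one up to that threshold and length at least $2^{\lfloor m^{1/9}\rfloor}$ just beyond it. Consequently, no property shared by typical Gaussian matrices can give a polynomial iteration bound for all the signals that the algorithm recovers in that range.

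The slow signals depend on $A$ and are finely tuned. Our result says nothing about a signal chosen independently of $A$, and a polynomial bound in that setting remains open. We have not tried to optimize the exponent $1/9$, which comes from Lemma~\ref{lem:cover}.

\end{document}
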